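\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Df}{Definition}[section]
\newtheorem{Th}[Df]{Theorem}
\newtheorem{Pro}[Df]{Proposition}
\newtheorem{Le}[Df]{Lemma}
\newtheorem{Ex}[Df]{Example}
\newtheorem{Rem}[Df]{Remark}
\newcommand{\proof}{\noindent{\bf Proof:~}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{On recovering the locations of customers from the price of anarchy in a single server queue with travel costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

In the model of Hassin, Nowik and Shaki, customers pay a linear travel cost, and those within distance $x$ of the server arrive at rate $\lambda(x)=\int_0^x h(y)dy$. The limit of the price of anarchy (PoA) for large rewards says little about $h$. We ask whether the whole curve, PoA as a function of the reward, determines $h$ when the service rate and the unit costs are known. For the loss system M/G/1/1 we prove that it does, among all intensity functions, if near the server $h$ is monotonic, or $\lambda(2x)/\lambda(x)$ is bounded, or
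$$c\,x^d/\log(1/x)\le\lambda(x)\le Cx^d$$
for some $c,C,d>0$. Nothing is assumed away from the server. The power of the logarithm is sharp: if it is raised to any $\beta>1$, then a continuum of intensity functions, smooth on $(0,\infty)$, satisfy the bounds and have exactly the same PoA at every reward. We also prove that every nondecreasing $C^1$ curve whose excess over $1$ is initially comparable to a positive power comes from exactly one intensity function. The three conditions for uniqueness remain sufficient in the observable M/M/1 queue.

\medskip
\noindent{\bf Keywords:} price of anarchy, inverse problem, travel costs, loss system, observable queue.

\section{Introduction}

Naor \cite{N} showed that customers who see a queue and decide for themselves join it more often than is socially desirable (see \cite{HH,H} for the literature that followed). The resulting loss is measured by the price of anarchy, the optimal social welfare divided by the equilibrium welfare. Gilboa-Freedman, Hassin and Kerner \cite{GHK} studied this ratio in Naor's model, where all customers are alike.

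Hassin, Nowik and Shaki \cite{HNS} place the customers at different distances from the server, according to an intensity function $h$. In their loss system a selfish customer joins an idle server when the distance is at most $x_e$, an increasing affine function of the reward. They prove that as $x_e\to\infty$, $PoA(h,x_e)$ tends to $1$ if $h$ is integrable, and to $\alpha+2$ if $h(y)=y^\alpha$ with $\alpha>-1$. Thus the limit reveals the dimension of a uniform city. They also prove that the limit does not change when $h$ is multiplied by a constant or altered on a bounded set. Moshkovitz, Nowik and Shaki \cite{MNS} find equilibrium and optimal strategies in a version with two servers.

In routing games, PoA has been studied as a function of the demand. Colini-Baldeschi, Cominetti, Mertikopoulos and Scarsini \cite{CCMS} treat its limits, and Cominetti, Dose and Scarsini \cite{CDS} describe its shape in between. These works go from the model to the curve. In the opposite direction, Zhang et al.\ \cite{ZPCP} estimate cost functions from equilibrium flows, and Inoue, Ravner and Mandjes \cite{IRM} and Podorojnyi and Ravner \cite{PR} estimate customer parameters from observations of a queue.

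In this paper we ask whether the function $x_e\mapsto PoA(h,x_e)$ determines $h$. We know of no earlier work on this question. Only the ratio of the two welfare levels is given, so even the size of the population is not obviously visible. The question is one of uniqueness for a differential equation whose delay depends on the unknown solution and vanishes at the initial point.

We first consider the loss system. We prove a maximum principle, which implies that the rates $\lambda_1,\lambda_2$ of two different intensity functions with the same curve must cross infinitely often near the server (Theorem~\ref{Tcross}). We then prove that the curve determines $h$ if near the server $h$ is monotonic, or $\lambda(2x)/\lambda(x)$ is bounded, or $\lambda$ lies between multiples of $x^d/\log(1/x)$ and $x^d$ (Theorem~\ref{Tunique}). No condition is imposed on the competing intensity function. Next we show that a nondecreasing $C^1$ function $P$, with $P(x)-1$ comparable to a positive power of $x$ near $0$, is the curve of exactly one intensity function (Theorem~\ref{Texist}). In general, however, uniqueness fails, and it fails as soon as $\log(1/x)$ is replaced by $\log^\beta(1/x)$ with $\beta>1$ (Theorem~\ref{Ttwins}). In the examples, customers live mostly in thin rings that accumulate at the server.

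In a system with a queue and exponential service, we prove that the same three conditions suffice for uniqueness (Theorem~\ref{Tqueue}).

\section{Model description}

We use the model of \cite{HNS}:
\begin{enumerate}
\item A single server with mean service time $1/\mu$ stands at the origin.
\item Customers within distance $x$ form a Poisson stream of rate $\lambda(x)=\int_0^xh(y)dy<\infty$, where $h\ge0$. Intensity functions that agree almost everywhere are identified.
\item Service is worth $R$. Time in the system costs $c_w>0$ per unit. Travel takes no time and costs $c_t>0$ per unit distance.
\item Customers know their own distance, see the number in the system, and join if their expected net benefit is nonnegative.
\end{enumerate}
A customer at distance $y$ who finds the server idle gains $c_t(x_e-y)$, where
$$x_e=\frac{R\mu-c_w}{c_t\mu}.$$
We keep $\mu,c_w,c_t$ fixed and vary $R$. From now on we write $x$ for $x_e$, and put $\rho=\lambda/\mu$.

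\begin{Rem}
We assume that $\lambda(x)>0$ for all $x>0$. This loses nothing. If $a=\inf\{x:\lambda(x)>0\}$, then PoA is defined exactly for $x>a$. So the curve reveals $a$, and a translation reduces the problem to $a=0$.
\end{Rem}

The letters $c,C$ denote positive constants that may change from line to line.

\section{A loss system}

In the M/G/1/1 system, admitting customers up to distance $t$ yields the welfare rate
$$S(t)=c_t\mu\,\frac{(x-t)\rho(t)+g(t)}{1+\rho(t)},\qquad\text{where}\quad g(t)=\int_0^t\rho(y)dy.$$
Denote
$$f(t)=t+g(t),\qquad x^*=f^{-1}(x),\qquad W(x)=x-x^*=g(x^*).$$
As shown in \cite{HNS}, $x^*$ is an optimal threshold. Indeed, by convexity $g(t)+(x^*-t)\rho(t)\le g(x^*)$, so $S(t)\le c_t\mu W(x)$, with equality at $t=x^*$. The equilibrium threshold is $t=x$. Hence the \emph{curve} $P(x)=PoA(h,x)$ is
\begin{equation}\label{EP}
P(x)=\frac{(1+\rho(x))W(x)}{g(x)}=\frac{1+\rho(x)}{1+\bar\rho(x)},
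\end{equation}
where $\bar\rho(x)$ is the average of $\rho$ on $[x^*,x]$. The second form follows from $g(x)=g(x^*)+W(x)\bar\rho(x)$.

These definitions make sense for any positive, nondecreasing, right-continuous function $\rho$ on $(0,\infty)$ or on an interval $(0,X]$. We call such a function a \emph{profile}. It comes from an intensity function iff it is locally absolutely continuous and $\rho(0+)=0$. For every profile, $W$ is convex and increasing, with right derivative
\begin{equation}\label{EW}
W'(x)=\frac{\rho(x^*)}{1+\rho(x^*)}.
\end{equation}

Formula (\ref{EP}) is sensitive to the fine structure of $\rho$. We therefore replace $\rho$ and $g$ by
$$\sigma(x)=2\left(\int_x^{f(x)}\frac{dy}{W(y)}-1\right),\qquad U(x)=\int_0^x\sigma(y)dy.$$
Both depend only on the values of $\rho$ on $(0,x]$.

\begin{Pro}\label{Pbasic}
Every profile satisfies:
\begin{itemize}
\item[(a)] $\sigma$ is locally Lipschitz, and $\sigma'=2(P-1)/W\ge0$ almost everywhere.
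\item[(b)] $W'\le\sigma\le\rho$.
\item[(c)] $W\le U\le g\le(1+\rho)W$, and $U\le(1+\sigma)W$.
\item[(d)] If $\sigma(2x)\le\frac12$, then $\rho(x)\le2\sigma(2x)$.
\end{itemize}
\end{Pro}

\proof
(a) Since $W(f(x))=g(x)$, we have $\sigma'/2=(1+\rho)/g-1/W=(P-1)/W$. By (\ref{EP}), $P\ge1$.

(b) Let $\ell=g(x)$. This is both the length of $[x,f(x)]$ and the value of $W$ at its right end, and
$$\frac{\sigma(x)}2=\int_0^1\left(\frac{\ell}{W(f(x)-t\ell)}-1\right)dt.$$
On this interval the slope of $W$ lies between $p_0=W'(x)$ and $p_1=\rho(x)/(1+\rho(x))$. So the integrand is at least $p_0t/(1-p_0t)\ge p_0t$, and at most $p_1t/(1-p_1t)\le\rho(x)t$.

(c) Integrating (b) gives $W\le U\le g$, and $g\le(1+\rho)W$ is the inequality $P\ge1$. Also,
$$U(x)\le U(x^*)+\sigma(x)W(x)\le g(x^*)+\sigma(x)W(x)=(1+\sigma(x))W(x).$$

(d) Here $W'\le\frac12$ on $(0,2x]$, so $(2x)^*\ge x$. By (\ref{EW}) and (b), $\rho(x)/(1+\rho(x))\le\sigma(2x)\le\frac12$, which gives the claim.
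\eop

We now compare two intensity functions $h_1,h_2$, and index all their quantities accordingly. The following maximum principle reduces the problem to the behaviour at the origin.

\begin{Pro}\label{Pmax}
If $P_1=P_2$ on $(0,T]$ and $W_2(x)/W_1(x)\to1$ as $x\to0$, then $h_1=h_2$ on $(0,T]$.
\end{Pro}

\proof
Write $W=W_1$. Fix $z>0$, and for $t>z$ define
$$\ell=t-z,\qquad I(t)=\int_z^t\frac{dy}{W(y)},\qquad \Psi(t)=\frac{W(t)^2}{\ell^2}\,I(t)-\frac{W(t)}{\ell}.$$
We first show that $\Psi$ is nondecreasing. With $a=W(t)I(t)/\ell\ge1$ and $p=\ell W'(t)/W(t)$, differentiation gives
$$\Psi'(t)=\frac{W(t)}{\ell^2}\,\bigl[2-p-2a(1-p)\bigr].$$
If $p\ge1$, the bracket is at least $p$. If $p<1$, then $W$ lies above its tangent at $t$, and so
$$a\le\int_0^1\frac{du}{1-pu}\le\frac12\left(1+\frac1{1-p}\right)=\frac{2-p}{2(1-p)}.$$
In both cases $\Psi'\ge0$. Note also that $\Psi(f_1(z))=\sigma_1(z)/2$, because $W(t)=\ell$ at $t=f_1(z)$.

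Suppose that $W_1\ne W_2$ somewhere in $(0,T]$. Then $\max(W_2/W_1,W_1/W_2)$ attains its maximum $M>1$ at some $x\in(0,T]$. By symmetry assume $W_2(x)=MW_1(x)$. Take $z=x-W_2(x)$, so that $f_1(z)<f_2(z)=x$. Since $W_2\le MW_1$ and $W_1(x)/(x-z)=1/M$,
$$\frac{\sigma_2(z)}2=\int_z^x\frac{dy}{W_2(y)}-1\ \ge\ \frac{I(x)}M-1=M\Psi(x)\ \ge\ M\Psi(f_1(z))=M\,\frac{\sigma_1(z)}2.$$
On the other hand, $\sigma_i(0+)=0$, and Proposition~\ref{Pbasic}(a) gives
$$\sigma_2(z)=\int_0^z\frac{W_1}{W_2}\,d\sigma_1<M\sigma_1(z).$$
The inequality is strict because $W_1/W_2<M$ near $0$ and $\sigma_1>0$ on $(0,z]$. This contradiction shows that $W_1=W_2$ on $(0,T]$.

Hence $f_1^{-1}=f_2^{-1}$ on $(0,T]$, and so $g_1=g_2$ near $0$. By (\ref{EP}), both functions solve the linear equation $g'=Pg/W-1$, so they agree on $(0,T]$.
\eop

Suppose that $P_1=P_2$ on $(0,T]$, and denote
$$r=\frac{U_2}{U_1},\qquad b=\frac{\sigma_2}{\sigma_1},\qquad k=\frac{W_1}{W_2}.$$
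By Proposition~\ref{Pbasic},
\begin{equation}\label{Ecycle}
dU_2=b\,dU_1,\qquad d\sigma_2=k\,d\sigma_1,\qquad \frac1{1+\sigma_1}\le kr\le1+\sigma_2.
\end{equation}
So for $0\le s<t\le T$,
\begin{equation}\label{Eavg}
r(t)=\frac{U_1(s)r(s)+\int_s^tb\,dU_1}{U_1(t)},\qquad
b(t)=\frac{\sigma_1(s)b(s)+\int_s^tk\,d\sigma_1}{\sigma_1(t)},
\end{equation}
where the first terms are absent if $s=0$. In words, $r$ is an average of $b$, $b$ is an average of $k$, and $k$ is almost $1/r$. Taking limits as $x\to0$,
$$\liminf r\ge\liminf b\ge\frac1{\limsup r},\qquad \limsup r\le\limsup b\le\frac1{\liminf r}.$$
Hence there is $m_0\in[0,1]$ such that
\begin{equation}\label{Em0}
\liminf r=\liminf b=m_0,\qquad\limsup r=\limsup b=1/m_0.
\end{equation}

\begin{Th}\label{Tcross}
If $P_1=P_2$ on $(0,T]$, but $h_1$ and $h_2$ differ on this interval, then $m_0<1$ and
$$\liminf_{x\to0}\frac{\lambda_2(x)}{\lambda_1(x)}<1<\limsup_{x\to0}\frac{\lambda_2(x)}{\lambda_1(x)}.$$
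\end{Th}

\proof
By Proposition~\ref{Pbasic}(c), $W_i\sim U_i\sim g_i$ as $x\to0$. So $m_0=1$ would contradict Proposition~\ref{Pmax}. The ratio $g_2/g_1$ has lower limit $m_0$ and upper limit $1/m_0$, and its value at $x$ is an average of $\lambda_2/\lambda_1$ over $(0,x)$.
\eop

The next lemma shows that the averaging in (\ref{Eavg}) destroys such an oscillation, provided that $x\sigma_1(x)/U_1(x)$ does not grow too fast as $x\to0$.

\begin{Le}\label{Ldamp}
Let $P_1=P_2$ on $(0,T]$, and let $A_n=Kn\log n$ for some $K>0$. Suppose that there is a positive sequence $x_n$ such that, for all large $n$,
\begin{equation}\label{Ewin}
x_{n+1}\le\frac{x_n}2,\qquad\sigma_1(x_{n+1})\le\frac{\sigma_1(x_n)}2,\qquad x\sigma_1(x)\le A_nU_1(x)\ \text{ on }I_n=[x_{n+1},x_n].
\end{equation}
Then $m_0=1$.
\end{Le}

\proof
Throughout, $n$ is large. Since $U_1$ is convex, we also have $U_1(x_{n+1})\le U_1(x_n)/2$. For $t\in I_n$ choose $t'\in[x_{n+2},t)$ with $\sigma_1(t')=\sigma_1(t)/2$. Then
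\begin{equation}\label{Ehalf}
y\,\sigma_1(t)\le2A_{n+1}U_1(y)\qquad\text{for }t'\le y\le t.
\end{equation}
Denote $M=\max(r,1/r,b,1/b)$.

\medskip\noindent
\emph{Step 1: $M\le C\sqrt{A_n}$ on $I_n$.}
Near $0$ we have $\frac12\le kr\le2$. Let $t\in I_n$. Since $U_2(y)\le y\sigma_2(t)$ for $y\le t$, (\ref{Ehalf}) gives $r\le2A_{n+1}b(t)$ on $[t',t]$. By (\ref{Eavg}),
$$b(t)\ge\frac12\min_{[t',t]}k\ge\frac1{8A_{n+1}b(t)}.$$
So $b\ge(8A_{n+1})^{-1/2}$ on $I_n$. Using (\ref{Eavg}) with $s=x_{n+2}$, we get $r\ge\frac12(8A_{n+2})^{-1/2}$, and hence $k\le C\sqrt{A_n}$, on $I_n$.

Now use (\ref{Eavg}) with $s=0$ and $t\in I_n$. In both averages the interval $I_{n+j}$ has weight at most $2^{1-j}$, while $A_{n+j}\le(1+j)^2A_n$. Therefore $b\le C\sqrt{A_n}$, and then $r\le C\sqrt{A_n}$, on $I_n$. In particular,
\begin{equation}\label{Eeta}
\eta_n:=\sigma_1(x_n)+\sigma_2(x_n)\le C\,2^{-n}\sqrt{A_n}.
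\end{equation}

\medskip\noindent
\emph{Step 2: $\log M-\sigma_1-\sigma_2$ is nonincreasing.}
The function $M$ is locally Lipschitz, and almost everywhere its derivative equals that of a term attaining the maximum. Where $M=r$,
$$(\log r)'=\Bigl(\frac br-1\Bigr)\frac{\sigma_1}{U_1}\le0.$$
Where $M=b$, we have $k\le(1+\sigma_2)/r\le(1+\sigma_2)b$, and so
$$(\log b)'=\Bigl(1-\frac bk\Bigr)\frac{\sigma_2'}{\sigma_2}\le\sigma_2'.$$
The other two cases follow by exchanging $h_1$ and $h_2$.

\medskip\noindent
\emph{Step 3: the decrease of $M$ over five intervals.}
Suppose that $m_0<1$. By Step 2, $1/M$ has a limit at $0$, and by (\ref{Em0}) this limit is $m_0$. Put
$$y_j=x_{n+5-j}\quad(0\le j\le5),\qquad A=A_{n+5},\qquad\eta=\eta_n,\qquad m=\frac{e^{-2\eta}}{M(y_0)}.$$
By Step 2 and (\ref{Ecycle}), the functions $r,b,k$ take values in $[m,1/m]$ on $[y_0,y_5]$. Both $1-m^2$ and, by Step 1, $Am^2$ are bounded below by positive constants. So there is $\theta>0$, independent of $n$, such that
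$$\theta\le\frac{1-m^2}8,\qquad\gamma:=\frac{\theta}{Am^2}\le\frac{1-m^2}{16}.$$
Since $\gamma\ge\theta/A$, (\ref{Eeta}) shows that $\eta/\gamma\to0$.

We claim that $b\ge m(1+\gamma)$ on $[y_2,y_5]$. Suppose that this fails at $t$. The function $\sigma_2-m\sigma_1$ is nondecreasing on $[y_0,y_5]$, because $k\ge m$. It is therefore at most $m\gamma\sigma_1(t)$ on $[y_0,t]$. Let $y\in[t',t]$. Then $y\ge y_1$, so $U_1(y_0)\le U_1(y)/2$. Integrating from $y_0$ to $y$ and using (\ref{Ehalf}),
$$r(y)-m\le\frac12\Bigl(\frac1m-m\Bigr)+2Am\gamma\le\frac34\Bigl(\frac1m-m\Bigr).$$
Thus $r\le(1-4\gamma)/m$ on $[t',t]$, and there $k\ge e^{-\eta}m(1+4\gamma)\ge m(1+2\gamma)$. By (\ref{Eavg}) with $s=t'$, we get $b(t)\ge m(1+\gamma)$, a contradiction. This proves the claim.

Both $U_1$ and $\sigma_1$ at least double from $y_j$ to $y_{j+1}$. So (\ref{Eavg}) and (\ref{Ecycle}) give, in turn,
\begin{align*}
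r&\ge m(1+\gamma/2)\quad\text{and}\quad k\le(1-\gamma/4)/m&&\text{on }[y_3,y_5],\\
b&\le(1-\gamma/8)/m&&\text{on }[y_4,y_5],\\
r&\le(1-\gamma/16)/m&&\text{at }y_5.
\end{align*}
Hence $1/M(y_5)\ge m(1+\gamma/16)$. Squaring,
$$\frac1{M(x_n)^2}\ \ge\ m^2+\frac{\theta}{8A}\ \ge\ \frac1{M(x_{n+5})^2}-4\eta_n+\frac{\theta}{8A_{n+5}}.$$
Sum over all large multiples $n$ of $5$. The series $\sum\eta_n$ converges and $\sum1/A_{n+5}$ diverges, which is impossible since $0<1/M\le1$. Therefore $m_0=1$.
\eop

\begin{Th}\label{Tunique}
Suppose that $h$ satisfies one of the following conditions on some interval $(0,x_0)$:
\begin{itemize}
\item[(i)] $h$ is monotonic;
\item[(ii)] $\lambda(2x)\le C\lambda(x)$;
\item[(iii)] $c\,x^d/\log(1/x)\le\lambda(x)\le Cx^d$ for some $d>0$.
\end{itemize}
Then for every $T>0$, any intensity function with the same curve as $h$ on $(0,T]$ equals $h$ on $(0,T]$.
\end{Th}

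\proof
Let $h_1=h$, and let $h_2$ have the same curve on $(0,T]$. By Theorem~\ref{Tcross} it suffices to prove that $m_0=1$. All estimates below are for small $x$.

Under (ii),
$$x\sigma_1(x)\le x\rho_1(x)\le Cx\rho_1(x/2)\le Cg_1(x)\le CU_1(x),$$
so any sequence that decreases fast enough satisfies (\ref{Ewin}).

Under (iii), parts (b) and (d) of Proposition~\ref{Pbasic} give $cx^d/\log(1/x)\le\sigma_1(x)\le Cx^d$. Since $U_1(x)\ge\frac x2\sigma_1(\frac x2)$, we get $x\sigma_1(x)\le C\log(1/x)U_1(x)$. Take $x_n=n^{-2n/d}$. Then $\log(1/x_n)=\frac2dn\log n$ and $(x_{n+1}/x_n)^d\le n^{-2}$. So $\sigma_1(x_{n+1})/\sigma_1(x_n)\le C(\log n)/n$, and (\ref{Ewin}) holds.

Under (i), if $h$ is nonincreasing then (ii) holds with $C=2$. Suppose that $h$ is nondecreasing. Then $\rho_1^2=2\int_0^x\rho_1\rho_1'\le2\rho_1'g_1$, and so $(g_1^2)''=2\rho_1^2+2g_1\rho_1'\ge3\rho_1^2$. By Proposition~\ref{Pbasic},
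$$J(x):=2\int_0^x(x-y)\sigma_1(y)^2dy\le\tfrac23g_1(x)^2\le\tfrac34U_1(x)^2.$$
Now $U_i(x)^2=2\int_0^x(x-y)(\sigma_i^2+U_i\sigma_i')\,dy$, where $\sigma_2^2=b^2\sigma_1^2$ and $U_2\sigma_2'=kr\,U_1\sigma_1'$. As $x\to0$, this gives
$$U_2^2\ge(m_0^2-o(1))J+(1-o(1))(U_1^2-J).$$
Dividing by $U_1^2$ and taking the lower limit, we obtain $m_0^2\ge\frac34m_0^2+\frac14$. So $m_0=1$.
\eop

\begin{Ex}\normalfont
For the uniform linear city $h\equiv\lambda_0$, formula (\ref{EP}) gives
$$P(x)=\frac{2(1+u)}{1+u+\sqrt{1+2u}},\qquad u=\frac{\lambda_0x}{\mu}.$$
Every intensity function with a finite positive limit shares the limit $2$ of this curve \cite{HNS}, but no other intensity function shares the curve. More generally, condition (ii) holds for a city in any dimension whose population density lies between two positive constants near the server, whatever the density is elsewhere.
\end{Ex}

We turn to constructing intensity functions with a prescribed curve. In the next two lemmas, $P>1$ is a given $C^1$ function on $(0,\infty)$. We use the method of steps for delay equations.

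Suppose that a profile on $(0,X]$ satisfies (\ref{EP}) at $X$. It determines $W$ on $(0,f(X)]$, so the linear equation
\begin{equation}\label{Estep}
g'=\frac{Pg}{W}-1
\end{equation}
extends $\rho=g'$ continuously to $[X,f(X)]$. The extension is a profile only if it is nondecreasing.

\begin{Le}\label{Lstep}
If $X<X'\le f(X)$ and $P'\ge-(P-1)/W$ on $[X,X']$, then the extension is nondecreasing on $(0,X']$. In particular, if $P$ is nondecreasing on $[X,\infty)$, then $\rho$ extends to a profile that satisfies (\ref{EP}) on $[X,\infty)$.
\end{Le}

\proof
Let $X_1\in[X,X']$ be the largest point up to which $\rho$ is nondecreasing, and suppose that $X_1<X'$. Slightly to the right of $X_1$, the function $1+\rho=Pg/W$ is positive and Lipschitz. By (\ref{EP}) and (\ref{EW}), almost everywhere there,
$$\bigl(\log(1+\rho)\bigr)'=\left[\frac{P'}P+\frac{P-1}W\right]+\frac1W\left[\frac1{1+\rho(x^*)}-\frac1{1+\bar\rho(x)}\right].$$
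The first bracket is nonnegative by assumption. Since $P>1$, we have $\rho(X_1)>\bar\rho(X_1)\ge\rho(X_1^*)$. By right-continuity, for $x$ slightly larger than $X_1$ we have $\rho\ge\rho(x^*)$ on all of $[x^*,x]$. So the second bracket is nonnegative too, contradicting the choice of $X_1$.

The last statement follows by repetition, since every step has length at least $g(X)$.
\eop

To start the construction at a point $\varepsilon>0$, choose $s>0$, and put $\rho=s$ on $(0,\varepsilon)$ and $1+\rho(\varepsilon)=(1+s)P(\varepsilon)$. Then (\ref{EP}) holds at $\varepsilon$. We continue by (\ref{Estep}) for as long as $\rho$ is nondecreasing, and call the result a \emph{trial profile}. On $(0,\varepsilon]$, $\sigma$ equals the constant $2\bigl(\frac{1+s}s\log(1+s)-1\bigr)$. So $\sigma(\varepsilon)$ can be given any positive value, and $U(\varepsilon)=\varepsilon\sigma(\varepsilon)$.

\begin{Le}\label{Llimit}
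Let $P$ be nondecreasing on $[T/2,\infty)$, and let $L$ be a positive function with $L(0+)=0$. Suppose that trial profiles $\rho_j$, started at $\varepsilon_j\to0$, are defined on $(0,T]$ and satisfy
$$L\le\sigma_j\le CL\le\tfrac12\qquad\text{on }[\varepsilon_j,T].$$
Then there is an intensity function $h$ whose curve is $P$ on $(0,\infty)$. For small $x$ it satisfies $L(x)\le\rho(x)\le2CL(2x)$, and along a subsequence $U_j(x)\to U(x)$. If $P$ is $C^\infty$ on $(0,\infty)$, then so is $h$.
\end{Le}

\proof
By Proposition~\ref{Pbasic}, $L(x)\le\rho_j(x)\le2CL(2x)\le1$ on $[\varepsilon_j,T/2]$. By Helly's selection theorem, a subsequence converges pointwise on $(0,T/2]$ to a nondecreasing function $\rho$ with the same bounds. In particular $\rho>0$ and $\rho(0+)=0$. Along this subsequence $g_j\to g$ and $W_j\to W$ uniformly on $[0,T/2]$. By bounded convergence, $\sigma_j\to\sigma$ and $U_j\to U$ for small $x$.

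In the limit, $1+\rho=Pg/W$ on $(0,T/2]$. So $\rho$ is locally Lipschitz there. Lemma~\ref{Lstep} extends it to $(0,\infty)$, and we take $h=\mu\rho'$. Finally, let $P$ be $C^\infty$. If $\rho$ is $C^i$ on $(0,\infty)$, then $g$ and $W$ are $C^{i+1}$, and hence so is $\rho$.
\eop

The following theorem shows that, away from the origin, the model places no restriction on how a smooth curve may increase.

\begin{Th}\label{Texist}
Let $P$ be a nondecreasing $C^1$ function on $(0,\infty)$ such that $cx^{2d}\le P(x)-1\le Cx^{2d}$ near $0$, where $d>0$. Then $P$ is the curve of exactly one intensity function. Its rate $\lambda(x)$ lies between two positive multiples of $x^d$ near $0$.
\end{Th}

\proof
Start a trial profile at $\varepsilon$ with $\sigma(\varepsilon)=\varepsilon^d$. By Lemma~\ref{Lstep} it is defined on $(0,\infty)$. The following estimates hold for small $x\ge\varepsilon$, with constants independent of $\varepsilon$.

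By Proposition~\ref{Pbasic}, $(U^2)''\ge2U\sigma'\ge4(P-1)$. This gives $U(x)\ge cx^{d+1}$ for $x\ge2\varepsilon$. The same bound holds on $[\varepsilon,2\varepsilon]$, since $U(\varepsilon)=\varepsilon^{d+1}$. Hence
$$\sigma(x)\ge\frac{U(x)}x\ge cx^d,\qquad\bigl(\log(1+\sigma)\bigr)'\le\frac{2(P-1)}U\le Cx^{d-1}.$$
The second inequality gives $\sigma(x)\le Cx^d$. So Lemma~\ref{Llimit} applies with $L(x)=cx^d$ and a small $T$. The resulting intensity function satisfies condition (iii), so it is unique by Theorem~\ref{Tunique}.
\eop

We now show that uniqueness can fail, and that the power of the logarithm in (iii) cannot be increased. The idea comes from (\ref{Eavg}). Across a thin and heavily populated ring, $r$ hardly changes, while $b$ is reset to $1/r$. Across a wide and almost empty gap, $b$ hardly changes, while $r$ is reset to $b$. If the errors are summable, an oscillation survives infinitely many rings.

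\begin{Th}\label{Ttwins}
Let $d>0$ and $\beta>1$. There are pairwise distinct intensity functions $h_\tau$, $1\le\tau\le2$, which are $C^\infty$ on $(0,\infty)$, satisfy
$$\frac{c\,x^d}{\log^\beta(1/x)}\le\lambda_\tau(x)\le Cx^d\qquad\text{near }0,$$
and have the same price of anarchy for every $x_e>0$.
\end{Th}

\proof
\emph{Step 1: the curve.} Denote
$$x_n=(n!)^{-\beta/d},\qquad e_n=n^{-\beta},\qquad z_n=(1+e_n^2)x_n.$$
Let $N$ be large, so that in particular $z_{n+1}<x_n/2$ for $n\ge N$. All constants below are independent of $N$. We call $[x_n,z_n]$, $n>N$, a ring, and $[z_{n+1},x_n]$, $n\ge N$, a gap. Let $\chi$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$v(x)=x^{3d/2}+\sum_{n>N}(x_n^d-x_{n+1}^d)\,\chi\Bigl(\frac{x-x_n}{z_n-x_n}\Bigr),\qquad V(x)=\int_0^xv(y)dy,\qquad P=1+\frac{Vv'}2.$$
Then $P>1$, and $P$ is $C^\infty$ on $(0,\infty)$.

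On the gap $[z_{n+1},x_n]$ we have $v=x_{n+1}^d+x^{3d/2}=x_{n+1}^d(1+O(e_n))$. Since $z_{n+1}/x_n\to0$,
\begin{equation}\label{EV}
V(x_n)\sim x_nv(x_n)\sim x_nx_{n+1}^d.
\end{equation}
Also $x_{n+1}^d=e_{n+1}x_n^d$, and $V(z_n)-V(x_n)\le e_n^2x_nv(z_n)$. Together these give, for $n>N$,
\begin{align}
\frac{V(z_n)}{V(x_n)}&=1+O(e_n),&\frac{v(x_n)}{v(z_n)}&=O(e_n),\label{Ering}\\
\frac{v(x_{n-1})}{v(z_n)}&=1+O(e_n),&\frac{V(z_n)}{V(x_{n-1})}&=O(e_n).\label{Egap}
\end{align}
On both the ring and the gap that make up $[x_{n+1},x_n]$, we have $ce_nx^d\le v(x)\le2x^d$ and $n\le C\log(1/x)$. So
\begin{equation}\label{Ev}
c\,x^d/\log^\beta(1/x)\le v(x)\le2x^d\qquad\text{on }(0,x_N].
\end{equation}

Next, $P'/(P-1)=v/V+v''/v'$. Outside the rings this is at least $\frac1x+(\frac{3d}2-1)\frac1x>0$. In particular, $P$ increases on $[x_N/2,\infty)$. On the ring $[x_n,z_n]$,
$$|v''|\le Ce_n^{-4}x_n^{d-2},\qquad v'\ge cx_n^{3d/2-1},\qquad V\le Cx_n^{d+1},$$
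so $V|v''|/v'\le Cn^{4\beta}(n!)^{-\beta/2}$, which tends to $0$. Hence for large $N$,
\begin{equation}\label{Eslope}
P'\ge-\frac{P-1}{4V}\qquad\text{on }(0,\infty).
\end{equation}

\medskip\noindent
\emph{Step 2: the trial profiles.} Fix $\tau\in[1,2]$. For a large even $j$, start a trial profile at $x_j$ with $\sigma(x_j)=\tau v(x_j)$. In this proof denote
$$r=U/V,\qquad b=\sigma/v,\qquad k=V/W,\qquad\tau_n=r(x_n).$$
Then $b(x_j)=\tau$, and by (\ref{EV}) the starting value $\tau_j$ tends to $\tau$ as $j\to\infty$. To the right of $x_j$, Proposition~\ref{Pbasic} gives
$$dU=b\,dV,\qquad d\sigma=k\,dv,\qquad1\le kr\le1+\sigma.$$
So (\ref{Eavg}) holds for $s\ge x_j$, with $V,v$ in place of $U_1,\sigma_1$.

Suppose that the trial profile is defined up to a point $X\le x_N$, and that $\frac14\le r,b\le4$ on $[x_j,X]$. The following statements hold at all points up to $X$, with constants independent of $j$, $X$ and $\tau$.
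\begin{itemize}
\item On the ring $[x_n,z_n]$, (\ref{Ering}) gives $r=\tau_n(1+O(e_n))$. Since $\sigma\le4v=O(e_n)$, also $k=\tau_n^{-1}(1+O(e_n))$. The function $b$ is an average of $b(x_n)$ and these values of $k$, and $b(z_n)=\tau_n^{-1}(1+O(e_n))$.
\item On the next gap $[z_n,x_{n-1}]$, (\ref{Egap}) gives $b=\tau_n^{-1}(1+O(e_n))$. The function $r$ is an average of $r(z_n)$ and these values of $b$, and $r(x_{n-1})=\tau_n^{-1}(1+O(e_n))$.
\end{itemize}
In particular,
\begin{equation}\label{Eflip}
|\log\tau_{n-1}+\log\tau_n|\le Ce_n.
\end{equation}
It follows that on $[x_j,X]$ both $|\log r|$ and $|\log b|$ are at most
$$\max(\log\tau,|\log\tau_j|)+C\sum_{n>N}e_n.$$
Since $\beta>1$, we can fix $N$, independently of $\tau$, so that this is at most $\log3$ for all large $j$, and $4v(x_N)\le\frac12$.

Thus in fact $\frac13\le r,b\le3$ on $[x_j,X]$, and $W(X)\le U(X)\le3V(X)$. By (\ref{Eslope}) and Lemma~\ref{Lstep}, the trial profile continues beyond $X$, still with $\frac14\le r,b\le4$. The set of such points $X$ contains $x_j$. It is also closed, because each step of (\ref{Estep}) has length at least $g(x_j)$ and produces a continuous function. Therefore it is all of $[x_j,x_N]$.

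\medskip\noindent
\emph{Step 3: the limit.} Apply Lemma~\ref{Llimit} with $T=x_N$ and $L=v/4$. We obtain an intensity function $h_\tau$, smooth on $(0,\infty)$, whose curve is $P$. The bounds on $\lambda_\tau$ follow from (\ref{Ev}). Adding the inequalities (\ref{Eflip}) with alternating signs and letting $j\to\infty$, we get for large even $n$
$$\left|\log\frac{U_\tau(x_n)}{V(x_n)}-\log\tau\right|\le C\sum_{i>n}e_i.$$
So $U_\tau(x_{2n})/V(x_{2n})\to\tau$, and different values of $\tau$ give different intensity functions. The curve $P$ does not depend on $\tau$.
\eop

\section{A system with a queue}

We now allow a queue, served first come first served, and assume exponential service. Denote $\delta=c_w/(c_t\mu)$, and extend $\rho$ and $g$ by $0$ to the negative axis. A customer at distance $y$ who finds $i$ customers in the system gains $c_t(x-i\delta-y)$.

Under a vector of thresholds $(t_0,\dots,t_{n-1})$, with no admission in state $n$, the stationary probabilities satisfy $\pi_{i+1}=\rho(t_i)\pi_i$. The welfare rate, divided by $c_t\mu$, is
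\begin{equation}\label{EQ}
\sum_{i=0}^{n-1}\pi_i\int_0^{t_i}(x-i\delta-y)\,d\rho(y).
\end{equation}
We take any $n$ with $n\delta\ge x$. Let $E(x)$ be the value of (\ref{EQ}) at the equilibrium thresholds $t_i=(x-i\delta)^+$, and let $Z(x)$ be its maximum. The price of anarchy is $Q(x)=Z(x)/E(x)$.

\begin{Th}\label{Tqueue}
Suppose that $h_1$ satisfies one of the conditions (i)--(iii) of Theorem~\ref{Tunique}, and let $h_2$ be any intensity function. If $Q_1=Q_2$ on $(0,T]$, then $h_1=h_2$ on $(0,T]$.
\end{Th}

\proof
Fix $n\ge2$ with $n\delta\ge T$, and let $0<x\le T$. We first describe $Z$ by the usual average-reward optimality equations (see \cite{Pu}), which we verify directly. For $w\ge0$ define
\begin{equation}\label{EB}
\Delta_{n-1}=w,\qquad\Delta_{i-1}=w-g(x-i\delta-\Delta_i),\quad i=n-1,\dots,0.
\end{equation}
Each $\Delta_i$ is continuous in $(x,w)$, and increases in $w$ with slope at least $1$. At $w=0$ we have $\Delta_{-1}\le-g(x)<0$. So there is a unique $w=w(x)$ with $\Delta_{-1}=0$, and it is continuous in $x$.

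For this $w$, the $i$th term of (\ref{EQ}) is at most
$$\pi_i\,g(x-i\delta-\Delta_i)+\pi_i\rho(t_i)\Delta_i=\pi_i(w-\Delta_{i-1})+\pi_{i+1}\Delta_i,$$
with equality when $t_i=(x-i\delta-\Delta_i)^+$. These bounds sum to $w$, so $Z(x)=w(x)$.

Since $g$ is nonnegative and nondecreasing, backward induction in (\ref{EB}) gives $\Delta_{n-1}\ge\dots\ge\Delta_0\ge\Delta_{-1}=0$. Moreover $\Delta_0>0$, for otherwise $w=g(x)$ and $\Delta_0\ge g(x)-g(x-\delta)>0$. Thus every argument of $g$ in (\ref{EB}) is strictly smaller than $x$. If $x\le\delta$, then (\ref{EB}) reduces to $w=g(x-w)$, and so $Z=W$ and $Q=P$.

We next describe $E$. In equilibrium $E(x)=\sum_i\pi_i\,g(x-i\delta)$, which is smaller than $g(x)$ because $\pi_0<1$. Let $B(x)=1/\pi_0$, and put $B=1$ and $E=0$ on $(-\infty,0]$. The product form of $\pi$ gives
$$B(x)=1+\rho(x)B(x-\delta),\qquad B(x)E(x)=g(x)+\rho(x)B(x-\delta)E(x-\delta).$$
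Therefore
\begin{equation}\label{EE}
B(x-\delta)\bigl(E(x)-E(x-\delta)\bigr)\,g'(x)=g(x)-E(x)>0.
\end{equation}
In particular, the coefficient of $g'(x)$ is positive, and it is continuous in $x$.

By Theorem~\ref{Tunique}, $g_1=g_2$ on $[0,\min(\delta,T)]$. Let $X\le T$ be the largest point such that $g_1=g_2$ on $[0,X]$, and suppose that $X<T$. For $x$ slightly larger than $X$, the solution of (\ref{EB}) for $h_1$ involves only values of $g_1$ to the left of $X$, by continuity. So it also solves (\ref{EB}) for $h_2$. Hence $Z_1(x)=Z_2(x)$, and since $Q_1=Q_2$, also $E_1(x)=E_2(x)$. For $x\le X+\delta$, the values $B(x-\delta)$ and $E(x-\delta)$ are the same for $h_1$ and $h_2$.

Thus, slightly to the right of $X$, both $g_1$ and $g_2$ solve the same linear equation (\ref{EE}), with the same value at $X$. They coincide there, contradicting the choice of $X$.
\eop

\begin{Rem}
With a queue, the functions $h_\tau$ of Theorem~\ref{Ttwins} still have a common price of anarchy for $x_e\le\delta$. We do not know whether two different intensity functions can share the curve $Q$ on the whole half-line.
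\end{Rem}

\begin{thebibliography}{99}

\bibitem{CCMS} R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos and M. Scarsini, When is selfish routing bad? The price of anarchy in light and heavy traffic, \emph{Operations Research} 68 (2020), 411--434.

\bibitem{CDS} R. Cominetti, V. Dose and M. Scarsini, The price of anarchy in routing games as a function of the demand, arXiv:1907.10101.

\bibitem{GHK} G. Gilboa-Freedman, R. Hassin and Y. Kerner, The price of anarchy in the Markovian single server queue, \emph{IEEE Transactions on Automatic Control} 59 (2014), 455--459.

\bibitem{H} R. Hassin, \emph{Rational Queueing}, CRC Press, 2016.

\bibitem{HH} R. Hassin and M. Haviv, \emph{To Queue or Not to Queue}, Kluwer, 2003.

\bibitem{HNS} R. Hassin, I. Nowik and Y. Y. Shaki, On the price of anarchy in a single server queue with heterogenous service valuations induced by travel costs, arXiv:1610.04194.

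\bibitem{IRM} Y. Inoue, L. Ravner and M. Mandjes, Estimating customer impatience in a service system with unobserved balking, arXiv:2005.03576.

\bibitem{MNS} I. Moshkovitz, I. Nowik and Y. Shaki, Multi-server queue, with heterogeneous service valuations induced by travel costs, SciTePress, 2024, doi:10.5220/0012419100003639.

\bibitem{N} P. Naor, The regulation of queue size by levying tolls, \emph{Econometrica} 37 (1969), 15--24.

\bibitem{PR} D. Podorojnyi and L. Ravner, Estimation of service value parameters for a queue with unobserved balking, arXiv:2409.04090.

\bibitem{Pu} M. L. Puterman, \emph{Markov Decision Processes}, Wiley, 1994.

\bibitem{ZPCP} J. Zhang, S. Pourazarm, C. G. Cassandras and I. Ch. Paschalidis, The price of anarchy in transportation networks: data-driven evaluation and reduction strategies, arXiv:1606.02194.

\end{thebibliography}

\end{document}
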